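# Nearly Root-$n$ Convex Optimization with Self-Similar Gradient Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Prashanth, György and Szepesvári showed that the bias and variance bounds of the usual gradient estimators cannot yield an optimization error below $n^{-1/3}$ for smooth convex functions. These estimators have one more property in common: changing the tolerance only rescales a fixed difference scheme. We show that this property removes the barrier. In any fixed dimension, one algorithm achieves error $O(n^{-1/2}\log n)$ on all Lipschitz convex functions with every bounded central difference scheme, without being told which scheme is in use. In dimension at least two the logarithm is necessary, even if the scheme is known. For known schemes we also determine the worst-case rate when only $k$ distinct tolerances may be used. It is $n^{-k/(2k+1)}$ for smooth functions and $n^{-k/(2k+2)}$ for Lipschitz functions, so the classical rates are the case $k=1$. The $n^{2/3}$ barrier for the regret, in contrast, remains in force.

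## 1 Introduction

We wish to minimize a convex function $f$ over a convex body $\mathcal K\subset\mathbb R^d$. In stochastic bandit convex optimization (BCO), only noisy values of $f$ are available. A standard approach converts them into gradient estimates such as

$$G=\frac{f(x+\delta U)+\xi^+-f(x-\delta U)-\xi^-}{2\delta}\,V, \tag{1}$$

where $U,V$ are random vectors, $\xi^\pm$ is noise, and $\delta$ is a tolerance chosen by the optimizer.

Hu et al. (2016) modelled such estimators as oracles with bias $O(\delta^p)$ and variance $O(\delta^{-q})$. They proved that the minimax error after $n$ queries has order $n^{-p/(2p+q)}$. For smoothing estimators $q=2$, with $p=1$ for Lipschitz functions and $p=2$ for smooth ones. This gives $n^{-1/4}$ and $n^{-1/3}$, whereas direct access to function values allows $n^{-1/2}$ up to logarithms. They concluded that an improvement would have to use finer properties of the estimators.

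We ask what follows from one such property. *What is the minimax error if the oracle is self-similar, in the sense that the law of $(U,V)$ is the same at every tolerance? And how many different tolerances does it take to benefit?* The oracle remains a black box, of which only the mean and a bound on the variance may be used. For $q=2$ and $d\ge 2$ our answers are as follows.

- The minimax error is $\Theta(n^{-1/2}\log n)$, with or without smoothness. For bounded $U$, this holds whether or not the law of $(U,V)$ is known.
- For a known law and $k$ distinct tolerances, the worst-case error is $\Theta(n^{-kp/(2kp+2)})$. Using $k$ tolerances thus multiplies the bias exponent by $k$, although $f$ has no additional derivatives.
- Self-similarity cannot be dropped. If the oracle returns noisy gradients of convolutions of $f$ with unknown kernels that are unrelated across tolerances, the $n^{-1/3}$ lower bound returns.
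- If the learner pays for its perturbations, the regret is still $\Omega(n^{2/3})$.

The first three results are proved in a form that covers every $q>0$, with a logarithmic gap for unknown laws when $q<2$.

Two observations give the upper bounds. The difference between the smoothings of $f$ at scales $\delta$ and $2\delta$ is an integral of smoothed gradients along paths of length about $\delta$. This length cancels the noise level $1/\delta$, so each halving of the scale has constant cost. Moreover, perturbing the queries by a band-limited random vector makes the objective band-limited. An interpolation formula in $\delta$ then eliminates the unknown law of $(U,V)$.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 apply them to stochastic and online BCO, and Section 6 reviews related work. The proofs are in Sections 7–9 and Appendix A. Section 10 concludes.

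## 2 Problem Setup

*Notation:* The norm is Euclidean, $B$ is the unit ball, and $\operatorname{sinc}t=\sin(t)/t$. We assume $\rho B\subset\mathcal K\subset B$ for some $\rho>0$. Let $\mathcal F_1$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$, and let $\mathcal F_2\subset\mathcal F_1$ consist of those with a $1$-Lipschitz gradient. Throughout, $p\in\{1,2\}$ and $q>0$. A measure is *even* if it is invariant under $w\mapsto-w$.

**Definition 1 (stencil).** A *stencil* is the law of a pair $(U,V)$ of random vectors in $\mathbb R^d$ with $\mathbb E[VU^\top]=I$ and $M:=\mathbb E[\|V\|(1+\|U\|)^3]<\infty$. It defines

$$A_\delta f(x)=\mathbb E\left[\frac{f(x+\delta U)-f(x-\delta U)}{2\delta}\,V\right].$$

The stencil is *bounded* if $\|U\|\le1$ almost surely. It is a *smoothing stencil with kernel $\mu$* if $A_\delta f(x)=\nabla\int f(x+\delta w)\,\mu(dw)$ for all Lipschitz $f$, where $\mu$ is an even probability measure with a density and a finite second moment.

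**Definition 2 (self-similar oracle).** Given a query $(x,\delta)\in\mathbb R^d\times(0,1]$, a *self-similar oracle* with a given stencil returns a random vector $G$ with

$$\mathbb E[G]=A_\delta f(x),\qquad \mathbb E\|G-\mathbb E[G]\|^2\le C_2\delta^{-q}.$$

The expectations are conditional on the past, including the algorithm's own random choices. The noise is otherwise arbitrary.

An algorithm makes at most $n$ queries and returns $\hat X\in\mathcal K$. Its *error* is $\mathbb E f(\hat X)-\min_{\mathcal K}f$. It *uses $k$ tolerances* if its queries contain at most $k$ distinct values of $\delta$, which it may choose adaptively.

Positive constants $c,C$ may depend on $d,\rho,q,C_2$ and the stencil, and on $k$ in statements about $k$ tolerances. They never depend on $n$ or $f$. All bounds are stated for sufficiently large $n$.

Self-similar oracles are instances of the type-I and type-II oracles of Hu et al. (2016):

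**Proposition 1.** If $f\in\mathcal F_2$, then $\|A_\delta f-\nabla f\|\le M\delta$. If the stencil is a smoothing stencil and $f\in\mathcal F_p$, then $A_\delta f=\nabla\tilde f$ for some $\tilde f\in\mathcal F_p$ with $\|\tilde f-f\|_\infty\le C\delta^p$.

**Proof.** Let $T$ be uniform on $[-1,1]$ and independent of $(U,V)$. For continuously differentiable $f$,

$$A_\delta f(x)=\mathbb E\big[VU^\top\nabla f(x+\delta TU)\big], \tag{2}$$

which gives the first claim.

Let $\nu$ be any finite even signed measure of total mass one with a finite second absolute moment. Its first moment vanishes, so for $f\in\mathcal F_p$,

$$\Big|\int f(x+rw)\,\nu(dw)-f(x)\Big|\le r^p\int\|w\|^p\,|\nu|(dw). \tag{3}$$

Taking $\nu=\mu$ gives the second claim. ∎

## 3 Main Results

Let $\Lambda_k=\sum_{l=0}^{k-1}(2/q)^l$, so that $\Lambda_k=k$ when $q=2$. Define

$$\varepsilon_{n,k}=n^{-\frac{\Lambda_kp}{2\Lambda_kp+q}},\qquad
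\varepsilon_n=\begin{cases}n^{-1/2},&q<2,\\ n^{-1/2}\log n,&q=2,\\ n^{-\frac{p}{2p+q-2}},&q>2.\end{cases}$$

**Theorem 1 (upper bound).** The following guarantees hold uniformly over $f\in\mathcal F_p$ and over self-similar oracles with the given stencil.

1. For every known stencil and every $k\ge1$, there is an algorithm that uses $k$ tolerances and has error at most $C\varepsilon_{n,k}$.
2. For every known stencil, there is an algorithm with error at most $C\varepsilon_n$.
3. There is one algorithm, depending only on $\mathcal K,n,p,q$, that works for every bounded stencil. Its error is at most $C\varepsilon_n$ if $q\ge2$, and at most $C\varepsilon_n(\log n)^{q/2}$ if $q<2$. It queries only points of $2B$.
4. For $q=2$, a variant of the algorithm in part 3 makes only queries with $x+\delta B\subset\mathcal K$ and has error at most $Cn^{-1/2}\log^2n$.

In parts 3 and 4, $C$ depends on the stencil only through $M$.

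For a smoothing stencil, let $\hat\mu$ be the characteristic function of its kernel, and put $\chi(t)=\sup_{\|\xi\|\ge t}|\hat\mu(\xi)|$. The stencils named in the next theorem are defined in Section 4.

**Theorem 2 (lower bound).** Let $d\ge2$. Fix a smoothing stencil, known to the algorithm, and consider the oracle

$$G=A_\delta f(x)+\mathsf N\big(0,\;C_2\delta^{-q}I/d\big), \tag{4}$$

with fresh noise at each query.

1. If $\chi(t)\le Ct^{-\beta}$ for some $\beta>q/2$, then every algorithm has error at least $c\varepsilon_n$ on some $f\in\mathcal F_p$.
2. Every algorithm that uses $k$ tolerances has, on some $f\in\mathcal F_p$, error at least
   - $c\,\varepsilon_{n,k}$ for the band-limited stencil;
   - $c\,\varepsilon_{n,k}(\log n)^{-p\Lambda_k}$ for the Gaussian stencil;
   - $c\,n^{-k'p/(2k'p+2)}$, where $k'=k\frac{d+1}{d-1}$, for the spherical stencil with $q=2$.

The mean of a smoothing oracle is also linear in $f$ and translation invariant, and it is local if the kernel has bounded support. These properties alone do not improve the rate.

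**Theorem 3 (oracles without self-similarity).** Let $d\ge2$. In (4), replace $A_\delta f$ by $\nabla(f*\mu^\delta)$, where $(\mu^\delta)_{0<\delta\le1}$ is an unknown family of even probability densities, with $\mu^\delta$ supported in $\delta B$. For every algorithm, there are such a family and an $f\in\mathcal F_2$ for which the error is at least $cn^{-2/(4+q)}$.

**Remark 1.** The rate $\varepsilon_{n,1}$ is the rate of Hu et al. (2016). For $q>2$, comparing it with $\varepsilon_n$ shows that self-similarity is worth exactly a factor $\delta^2$ in the variance.

| Oracle and algorithm | Lipschitz ($p=1$) | Smooth ($p=2$) |
|---|---|---|
| Bias and variance bounds only (Hu et al., 2016) | $n^{-1/4}$ | $n^{-1/3}$ |
| Known stencil, one tolerance | $n^{-1/4}$ | $n^{-1/3}$ |
| Known stencil, two tolerances | $n^{-1/3}$ | $n^{-2/5}$ |
| Known stencil, $k$ tolerances | $n^{-k/(2k+2)}$ | $n^{-k/(2k+1)}$ |
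| Bounded stencil, known or unknown, any tolerances | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |

*Table 1: Minimax error for $q=2$ and fixed $d\ge2$, in the worst case over stencils. All entries are tight up to constants.*

## 4 Applications to Stochastic BCO

### 4.1 Estimating the Gradient

**Proposition 2.** The following are stencils.

- *SPSA* (Spall, 1992): $U$ is uniform on $\{\pm d^{-1/2}\}^d$ and $V=dU$. This stencil is bounded.
- *Spherical* (Nemirovsky and Yudin, 1983; Flaxman et al., 2005): $U$ is uniform on the unit sphere and $V=dU$. This is a bounded smoothing stencil with $\chi(t)\le Ct^{-(d+1)/2}$.
- *Gaussian* (Katkovnik and Kulchitsky, 1972): $U=V\sim\mathsf N(0,I)$. This is a smoothing stencil with $\chi(t)=e^{-t^2/2}$.
- *Band-limited*: $U$ has density $\phi(u)\propto\prod_i\operatorname{sinc}^6\big(u_i/(6\sqrt d)\big)$ and $V=-\nabla\log\phi(U)$. This is a smoothing stencil with $\chi(t)=0$ for $t\ge1$.

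Suppose that, given the past and $(U,V)$, the noise $\xi^+-\xi^-$ has mean zero and bounded variance. Then in each case (1) is a self-similar oracle with $q=2$.

For these four stencils, the one-point estimator $(f(x+\delta U)+\xi)V/\delta$ has the same mean as (1). If $U$ is bounded and $|f|\le C$ on $3B$, its variance on $2B$ is $O(\delta^{-2})$. Parts 3 and 4 of Theorem 1 therefore apply to it as well.

### 4.2 Achievable Results

**Corollary 1.** Let $q=2$ and $d\ge2$. On both $\mathcal F_1$ and $\mathcal F_2$, the minimax error is $\Theta(n^{-1/2}\log n)$ for the spherical stencil, for the Gaussian stencil, and for an unknown bounded stencil with $M\le M_0$, where $M_0\ge 8d$ is fixed.

The last case includes the spherical stencil, for which $M=8d$.

An algorithm that sees the raw estimator (1) may be able to read function differences from it. Definition 2 excludes this, because the noise is arbitrary. Our upper bounds therefore survive any unbiased processing of $G$ that keeps the variance $O(\delta^{-2})$, such as averaging or random quantization. Our lower bounds limit what can be proved from the exact mean and the variance bound.

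## 5 Applications to Online BCO

Suppose the learner pays for its perturbations. After the query $(X_t,\delta_t)$ it suffers the loss at $Y_t=X_t\pm\delta_tU_t$, with a uniform random sign and a fresh copy $U_t$ of $U$. For a fixed loss $f$, the regret is $\mathbb E\sum_{t\le n}f(Y_t)-n\min_{\mathcal K}f$.

**Theorem 4.** Let $q=2$ and $d\ge2$, and fix a bounded stencil. With the oracle (4), whose noise is independent of the perturbations, every algorithm has regret at least $cn^{2/3}$ on some $f\in\mathcal F_2$. Conversely, regret $Cn^{2/3}\log^{4/3}n$ is achievable on $\mathcal F_1$ with any self-similar oracle, without knowing the stencil.

The lower bound also applies to changing losses, since a fixed loss is a special case. Thus the $n^{2/3}$ regret barrier of Hu et al. (2016) holds even when the exact mean of the estimator is used. For a fixed Lipschitz loss, the upper bound improves on the $n^{3/4}$ that bias and variance bounds allow.

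## 6 Related Work

The closest work is Hu et al. (2016), whose model and two-point testing method we build on. The rates $n^{-1/4}$ and $n^{-1/3}$ are attained by the methods of Flaxman et al. (2005) and Saha and Tewari (2011). We know of no better earlier guarantee for these function classes from the mean and variance of a fixed estimator.

Root-$n$ methods, such as those of Agarwal et al. (2013) and Fokkema et al. (2024), use function values directly. Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt n)$ adversarial regret from Gaussian smoothing, but they also estimate Hessians and adapt the covariance. Their work and the lower bounds of Rajaraman and Han (2026) concern the dependence on $d$, which we do not optimize.

Combining step sizes to cancel Taylor terms goes back to Richardson extrapolation. It is used in optimization by Fabian (1967), Polyak and Tsybakov (1990) and Zhang et al. (2026), where the gain requires higher derivatives of $f$. Lam et al. (2019) combine tolerances for an abstract biased estimator and improve the constant in its mean squared error.

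We sample levels at random, as in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Those methods couple the noise at adjacent levels, which our oracle does not permit. Our telescoping identity is a discrete formula of Calderón type. Related uses of commuting smoothings appear in Goldenshluger and Lepski (2011) and Caravenna and Zambotti (2020). The formula that eliminates the stencil is a windowed form of the interpolation formula of Riesz (1914) and Boas (1937).

## 7 Proof of the Upper Bounds

We first convert the oracle into gradients of a known smoothing of $f$. We then convert these gradients into function values, and finally optimize using the values.

Let $\nu$ be an even signed measure with total mass one and $\int(1+\|w\|^2)\,|\nu|(dw)\le C$. Write $P_rf(x)=\int f(x+rw)\,\nu(dw)$.

A *gradient routine with kernel $\nu$ and bias $\eta$* takes an input $(y,r)$. It draws a bounded matrix $Q$ and one query with tolerance at least $r$, from a law that does not depend on $f$. It returns $H=QG$, where $G$ is the oracle's answer. For every continuously differentiable $f\in\mathcal F_1$, it must satisfy

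$$\|\mathbb E H-\nabla P_rf(y)\|\le\eta,\qquad \mathbb E\|H\|^2\le Cr^{-q}. \tag{5}$$

The following lemma is proved in Section 9.

**Lemma 1.**

(a) For every known stencil there is a gradient routine with bias $0$, valid for $r\le1$, that uses the tolerance $\delta=r$.

(b) For every integer $N\ge1$ there is one gradient routine, valid for all bounded stencils and all $r\le1/(6N)$, with bias $2M3^{-N}$. Its kernel $\nu$ is a probability measure. It queries $y+rW$, where $W\sim\nu$, with tolerance at most $6Nr$. Moreover, $\mathbb P(\|W\|>18dN)\le C9^{-N}$. The constants do not depend on $N$, and depend on the stencil only through $M$.

### 7.1 From gradients to values

Fix radii $1=r_0\ge r_1\ge\dots\ge r_k>0$ and points $0=z_0,z_1,\dots,z_k\in B$. Set

$$s_i=\big(\|z_i-z_{i-1}\|+r_{i-1}\big)\,r_i^{-q/2},\qquad \Sigma=\sum_{i=1}^ks_i.$$

> **Algorithm 1: a function value from one query**
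>
> 1. Draw $i\in\{1,\dots,k\}$ with probability $s_i/\Sigma$.
> 2. Draw $W'$ from $|\nu|/|\nu|(\mathbb R^d)$, and set $\omega=|\nu|(\mathbb R^d)\,\frac{d\nu}{d|\nu|}(W')$.
> 3. Choose $(y,y',r)$ uniformly among the three triples
> $$(z_{i-1},\,z_i,\,r_i),\qquad(z_{i-1}+r_{i-1}W',\,z_{i-1},\,r_i),\qquad(z_{i-1},\,z_{i-1}+r_iW',\,r_{i-1}).$$
> If $i=1$ and the second or third triple was chosen, return $Z=0$.
> 4. Draw $\tau$ uniformly from $[0,1]$, and call the gradient routine at $(y+\tau(y'-y),\,r)$ to obtain $H$.
> 5. Return $Z=3\omega(\Sigma/s_i)\langle H,\,y'-y\rangle$.

**Lemma 2.** For $f\in\mathcal F_p$,

$$\big|\mathbb E Z-f(z_k)+P_{r_1}f(0)\big|\le C(r_k^p+k\eta),\qquad \mathbb E Z^2\le C\Sigma^2,$$

where $C$ does not depend on $k$.

**Proof.** Suppose first that $f$ is continuously differentiable. Abbreviate $P_i=P_{r_i}$ and $D_i(y,y')=P_if(y')-P_if(y)$. Convolutions commute, so

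$$P_i-P_{i-1}=(I-P_{i-1})P_i+(P_i-I)P_{i-1}.$$

Telescoping gives

$$\begin{aligned}P_kf(z_k)-P_1f(0)&=\sum_{i=1}^kD_i(z_{i-1},z_i)+\sum_{i=2}^k(P_i-P_{i-1})f(z_{i-1})\\
&=\sum_{i=1}^kD_i(z_{i-1},z_i)+\sum_{i=2}^k\int\Big[D_i(z_{i-1}+r_{i-1}w,\,z_{i-1})+D_{i-1}(z_{i-1},\,z_{i-1}+r_iw)\Big]\nu(dw).\end{aligned}$$

Each increment is a line integral:

$$D_j(y,y')=\int_0^1\big\langle\nabla P_jf(y+\tau(y'-y)),\,y'-y\big\rangle\,d\tau.$$

Algorithm 1 samples these terms with the correct importance weights. By (5), each term contributes a bias of at most $C\eta$. By (3), $|P_kf-f|\le Cr_k^p$. This proves the first claim.

Given $i$, the second moment of $\omega\langle H,y'-y\rangle$ is at most $Cs_i^2$ for each triple. For the third triple this uses $r_ir_{i-1}^{-q/2}\le r_{i-1}r_i^{-q/2}$. Hence

$$\mathbb EZ^2\le C\sum_i\frac{s_i}{\Sigma}\Big(\frac{\Sigma}{s_i}\Big)^2s_i^2=C\Sigma^2.$$

A general $f\in\mathcal F_p$ is a uniform limit of its mollifications $g$, which lie in $\mathcal F_p$. Adding $A_\delta g-A_\delta f$ to the answers gives an oracle for $g$, and $\|A_\delta g-A_\delta f\|\le M\|g-f\|_\infty/r_k$ for $\delta\ge r_k$. Both bounds therefore pass to the limit. ∎

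The unknown offset $P_{r_1}f(0)$ does not depend on $z_k$, so it does not affect optimization.

We also need a zeroth-order method that tolerates bias, assumes only two moments, and loses no logarithm. The following auxiliary lemma uses localization in the tradition of Nemirovsky and Yudin (1983) and Agarwal et al. (2013). A logarithm-free bound for $d=1$ and subgaussian noise is due to Carpentier et al. (2026). Appendix A proves the form we need.

**Lemma 3.** Let $f\in\mathcal F_1$. Suppose that at each $x\in\mathcal K$ one can draw $Z$ such that, conditionally on the past, $|\mathbb EZ-f(x)+a|\le b$ and $\mathbb EZ^2\le s^2$, where $a$ is an unknown constant. For each $\epsilon\in[n^{-1/2},1]$ there is an algorithm, depending only on $\mathcal K,n,\epsilon$, that makes at most $n$ draws. Its error is at most $C_dL^2\epsilon$ whenever $L\ge1$ and $b+s/\sqrt n\le L\epsilon$.

### 7.2 Proof of Theorem 1

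In each part we apply Lemma 3, with $\epsilon$ equal to the claimed rate, to the output of Algorithm 1. In parts 1–3, we evaluate $f$ at $x$ by taking $z_1=\dots=z_k=x$.

*Part 1.* Use Lemma 1(a) with

$$S=n^{\frac{q}{2(2p\Lambda_k+q)}},\qquad r_i=S^{-2\Lambda_i/q}. \tag{6}$$

Only the tolerances $r_1,\dots,r_k$ are used. Since $\Lambda_i=1+(2/q)\Lambda_{i-1}$, we have $r_{i-1}r_i^{-q/2}=S$, so $\Sigma\le(k+1)S$. Finally, $r_k^p=S/\sqrt n=\varepsilon_{n,k}$.

*Parts 2 and 3.* Let $N=\lceil\log_2n\rceil$ and $r_i=2^{1-i}r_1$. In part 2 use Lemma 1(a) with $r_1=1$. In part 3 use Lemma 1(b) with $r_1=1/(36dN)$. In both cases,

$$\Sigma\le2r_1^{-q/2}+2\sum_{i=2}^kr_i^{1-q/2}.$$

For $q\le2$, take $k=N$. The bias in Lemma 2 is then at most $C/n$. We have $\Sigma\le CN$ if $q=2$, and $\Sigma\le Cr_1^{-q/2}$ if $q<2$.

For $q>2$, let $k$ be the first index with $r_k\le n^{-1/(2p+q-2)}$. Then $k\le N$ and $\Sigma\le Cr_k^{1-q/2}$. Both the bias and $\Sigma/\sqrt n$ are at most $C\varepsilon_n$.

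It remains to keep the queries of part 3 in $2B$. Whenever $\max(\|W\|,\|W'\|)>18dN$, skip the query and return $Z=0$. Every remaining query is within distance $36dNr_1=1$ of $\mathcal K$.

To bound the effect of skipping, compare with the procedure in which the skipped queries are answered by $A_\delta f$ without noise. Lemma 2 applies to that procedure. Skipping does not increase $\mathbb EZ^2$. By Cauchy–Schwarz, it changes $\mathbb EZ$ by at most $C\Sigma3^{-N}\le C\Sigma/n$.

*Part 4.* Use Lemma 1(b) and the same skipping rule, with

$$k=N,\qquad z_i=(1-2^{-i})x,\qquad r_i=\frac{\rho\,2^{-i}}{84dN}\quad(i\ge1).$$

A query at level $i$ is within distance $72dNr_i$ of the segment $[z_{i-1},z_i]$, and its tolerance is at most $12Nr_i$. The queried ball therefore lies in

$$(1-2^{-i})\mathcal K+2^{-i}\rho B\subset\mathcal K.$$

Each $s_i$ is at most $CN$, so $\Sigma\le CN^2$. Since $|f(z_k)-f(x)|\le1/n$, the total bias is at most $CN^2/n$. ∎

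### 7.3 The upper bound in Theorem 4

Run the algorithm of part 4 with $m=\lceil n^{2/3}\log^{4/3}n\rceil$ queries. Then play its output with tolerance $1/n$. The regret is at most $2m+Cnm^{-1/2}\log^2m+1$, which has the claimed order. ∎

## 8 Proof of the Lower Bounds

Let $\mathbb P_f$ be the law of the interaction with the oracle (4). The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_g)=\frac{d}{2C_2}\,\mathbb E_f\sum_t\delta_t^q\,\|A_{\delta_t}(f-g)(X_t)\|^2. \tag{7}$$

For other Gaussian oracles with this covariance, the same formula holds with the difference of their means.

We use the following *two-point bound*. Suppose that $f_\pm(x)-\min_{\mathcal K}f_\pm\ge\Delta$ whenever $\pm x_1\ge0$, and that the divergence between the two environments is at most $1/2$. By Pinsker's inequality, $\mathbb P_+(\hat X_1\ge0)+\mathbb P_-(\hat X_1\le0)\ge1/2$. The error is therefore at least $\Delta/4$ in one of them.

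### 8.1 The hard functions

We tilt the floor of a narrow valley by a perturbation that oscillates across the valley. Large tolerances average the perturbation away, and small tolerances are too noisy to detect it.

Let $\psi(t)=\sqrt{1+t^2}$, so that $\psi''(t)=(1+t^2)^{-3/2}$. Choose real Schwartz functions $h_1,h_2$ whose Fourier transforms are supported in $\{1\le|\xi|\le2\}$. Take $h_1$ odd with $h_1'(0)=1$, and $h_2$ even with $h_2(0)=1$. For a small fixed $\gamma\in(0,1]$, the function $h(s,t)=\gamma h_1(s)h_2(t)$ satisfies

$$\|\nabla h\|\le1,\qquad\|\nabla^2h(s,t)\|\le\min\{\psi''(s),\psi''(t)\}.$$

Hence, for $|v|\le1$, the function $\psi(s)+\psi(t)+vh(s,t)$ is convex. Its gradient has norm at most $3$ and its Hessian has norm at most $2$.

For radii $1\ge r_0>\dots>r_\ell>0$ and $v\in\{-1,0,1\}^{\ell+1}$, define

$$f_v(x)=\frac{\epsilon}{\ell+1}\sum_{j=0}^{\ell}\Big[\psi(x_1)+\psi(x_2/r_j)+v_j\,h(x_1,x_2/r_j)\Big].$$

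Then $f_v\in\mathcal F_p$ whenever $0<\epsilon\le r_\ell^p/3$.

Let $\bar v$ be the average of the $v_j$. We have $\nabla f_v(0)=\epsilon\gamma\bar v e_1$ and $\partial_1^2f_v\le2\epsilon$. Evaluating at $-(\rho\gamma\bar v/2)e_1\in\mathcal K$ gives

$$\min_{\mathcal K}f_v\le f_v(0)-\epsilon\rho\gamma^2\bar v^2/4.$$

By convexity, $f_v(x)\ge f_v(0)$ when $\bar vx_1\ge0$. Therefore

$$\bar vx_1\ge0\quad\Longrightarrow\quad f_v(x)-\min_{\mathcal K}f_v\ge c\,\epsilon\,\bar v^2. \tag{8}$$

By Fourier inversion, $x\mapsto h(x_1,x_2/r)$ is a superposition of waves $e^{\mathrm i\langle\xi,x\rangle}$ with $1/r\le\|\xi\|\le3/r$. The total absolute weight does not depend on $r$. The operator $A_\delta$ multiplies such a wave by $\mathrm i\xi\,\hat\mu(\delta\xi)$. Consequently, for all $x$,

$$\delta^{q/2}\|A_\delta(f_v-f_{v'})(x)\|\le\frac{C\epsilon}{\ell+1}\sum_j|v_j-v_j'|\,\sigma(\delta,r_j),\qquad\sigma(\delta,r):=\frac{\delta^{q/2}}{r}\chi(\delta/r). \tag{9}$$

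The constants in (8) and (9) do not depend on $\ell$.

### 8.2 Proof of Theorem 2, part 1

Compare $v=(1,\dots,1)$ with $-v$. By (8) and the two-point bound, it suffices to find an admissible $\epsilon$ of order $\varepsilon_n$ for which the divergence is at most $1/2$.

*Case $q=2$.* Take $r_j=2^{-j}$ and $\ell=\lfloor\frac18\log_2n\rfloor$. Since $\beta>1$,

$$\sum_j\sigma(\delta,r_j)\le C\sum_{j\in\mathbb Z}\min\{2^j\delta,\,(2^j\delta)^{1-\beta}\}\le C.$$

By (7) and (9), the divergence is at most $Cn\epsilon^2/(\ell+1)^2$. Take $\epsilon=c(\ell+1)/\sqrt n$. This is admissible because $r_\ell^p\ge n^{-1/4}$.

*Case $q\ne2$.* Take $\ell=0$ and write $r=r_0$. Since $t^{q/2}\chi(t)$ is bounded, $\sigma(\delta,r)\le Cr^{q/2-1}$. The divergence is thus at most $Cn\epsilon^2r^{q-2}$. For $q<2$, take $r=1$ and $\epsilon=c/\sqrt n$. For $q>2$, take $r=n^{-1/(2p+q-2)}$ and $\epsilon=cr^p$. ∎

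### 8.3 Proof of Theorem 2, part 2

We construct $k+1$ perturbations, each detectable only from its own interval of tolerances. For $S>1$ and $\Gamma\ge1$, put

$$r_j=(S^{2/q}\Gamma)^{-\Lambda_j},\qquad I_j=(\Gamma r_{j+1},\,\Gamma r_j),$$

where $\Lambda_0=0$, and take $\ell=k$. The intervals $I_0,\dots,I_k$ are disjoint. We claim that, for suitable $S$ and $\Gamma$,

$$\sigma(\delta,r_j)\le C/S\qquad\text{for all }0\le j\le k\text{ and }\delta\in(0,1]\setminus I_j. \tag{10}$$

For $\delta\le\Gamma r_{j+1}=(r_j/S)^{2/q}$, this follows from $\chi\le1$. For $\delta\ge\Gamma r_j$, we treat the three stencils separately.

- *Band-limited.* Take $S$ from (6) and $\Gamma=1$. Then $\sigma(\delta,r_j)=0$.
- *Gaussian.* Take $S$ from (6) and $\Gamma=\log n$. Then $\sigma(\delta,r_j)\le r_k^{-1}e^{-\Gamma^2/2}\le1/S$ for large $n$.
- *Spherical, $q=2$.* Take $S=n^{1/(2k'p+2)}$ and $\Gamma=S^{2/(d-1)}$. Then $\sigma(\delta,r_j)\le C\Gamma^{-(d-1)/2}=C/S$, and $r_k=S^{-k'}$.

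Set $\epsilon=c\min\{r_k^p,\,S/\sqrt n\}$. In each case, this has the order of the claimed bound.

The algorithm always misses at least one of the intervals. Hence there are an index $j$ and a sign $u$ such that the event

$$E=\{\text{no tolerance in }I_j\text{ is used, and }u\hat X_1\ge0\}$$

has probability at least $1/(2k+2)$ under $f_0$, the function with $v=0$. Let $v$ have $j$th entry $u$ and all other entries zero.

Modify the algorithm so that it halts just before its first query with a tolerance in $I_j$, and count halting as a failure of $E$. This leaves the probability of $E$ unchanged under both $f_0$ and $f_v$. By (7), (9) and (10), the divergence for the modified algorithm is at most $Cn\epsilon^2/S^2$.

For small enough $c$, Pinsker's inequality gives $\mathbb P_{f_v}(E)\ge1/(4k+4)$. By (8), the error on $f_v$ is at least $c\epsilon/(k+1)^3$. ∎

### 8.4 Proof of Theorem 3

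We choose two objectives, one of which is a blurred copy of the other. The blur can then be attributed either to the objective or to the kernel.

Let $\Phi$ be a smooth even convex function that is constant near zero and equals $|t|$ for $|t|\ge1$. A mollification of $\max\{|t|,1/2\}$ will do. The function

$$g(x)=\Phi\Big(\sqrt{(x_1+3)^2+x_2^2}\Big)-x_1$$

is convex, and its derivatives of orders one to three are bounded.

For $0<r\le1/2$, let $\lambda$ be uniform on $\{\pm re_2\}$. Let $\theta=1-3/\sqrt{9+r^2}$, so that $cr^2\le\theta\le r^2$. For a small constant $c_1$, the functions

$$f_+=c_1(g+\theta x_1/2),\qquad f_-=f_+*\lambda$$

belong to $\mathcal F_2$ and are even in $x_2$. For $|t|\le1$,

$$f_+(te_1)=c_1(3+\theta t/2),\qquad f_-(te_1)=c_1\Big(\sqrt{(t+3)^2+r^2}-t+\theta t/2\Big).$$

Thus $\nabla f_\pm(0)=\pm c_1\theta e_1/2$, and the second derivatives along this segment are at most $c_1r^2/8$. As in (8), it follows that $f_\pm(x)-\min_{\mathcal K}f_\pm\ge cr^2$ whenever $\pm x_1\ge0$.

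Let $u^\delta$ be the uniform density on $(\delta/2)B$. With $f_-$, use $\mu^\delta=u^\delta$ for all $\delta$. With $f_+$, use $\mu^\delta=\lambda*u^\delta$ for $\delta\ge2r$, and $\mu^\delta=u^\delta$ otherwise. Both families are admissible.

For $\delta\ge2r$, the two oracles have identical means. For $\delta<2r$, their means differ by at most $\sup\|\nabla f_+-\nabla f_-\|\le Cr^2$, because $\lambda$ is even and $g$ has bounded third derivatives. The divergence is therefore at most $Cnr^{4+q}$. Take $r=cn^{-1/(4+q)}$ and apply the two-point bound. ∎

### 8.5 The lower bound in Theorem 4

We use the costly-information argument familiar from partial monitoring (Cesa-Bianchi et al., 2006). Let $\epsilon=n^{-1/3}/3$ and

$$f_\pm(x)=\tfrac12\psi(x_2)+\epsilon\big(\psi(x_1)\pm\rho x_1/2\big).$$

Both functions lie in $\mathcal F_2$ and attain their global minima in $\rho B$. If $\pm x_1\ge0$, the second summand exceeds its minimum by at least $\epsilon\rho^2/8$.

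Since $\mathbb E[V_2U_2]=1$, the coordinate $U_2$ is not almost surely zero. As $\psi$ is even and convex,

$$\tfrac12\,\mathbb E\big[\psi(x_2+\delta U_2)+\psi(x_2-\delta U_2)\big]\ge\mathbb E\psi(\delta U_2)\ge1+c\delta^2.$$

Applying Jensen's inequality to the second summand, we find that the regrets satisfy

$$R_\pm\ge c\,\mathbb E_\pm\sum_t\big(\delta_t^2+\epsilon\,\mathbb I\{\pm X_{t,1}\ge0\}\big).$$

Moreover, $A_\delta(f_+-f_-)=\epsilon\rho e_1$, so (7) bounds the divergence by $C\epsilon^2R_+$. If the divergence exceeds $1/2$, then $R_+\ge c\epsilon^{-2}$. Otherwise, Pinsker's inequality gives $R_++R_-\ge c\epsilon n$. Both bounds have order $n^{2/3}$. ∎

## 9 Gradient Estimation Proofs

For $f\in\mathcal F_1$ we have $\|A_\delta f\|\le M$. Hence every self-similar oracle satisfies

$$\mathbb E\|G\|^2\le(M^2+C_2)\,\delta^{-q}. \tag{11}$$

### 9.1 Proof of Lemma 1(a)

For a smoothing stencil, take $\nu=\mu$ and $H=G$. In general, $A_\delta f$ need not be a gradient field, and we correct it as follows.

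Define the matrix-valued measure $\mathbf m(E)=\mathbb E[VU^\top\mathbb I\{TU\in E\}]$. Its total mass is $I$, and (2) reads

$$A_rf(y)=\int\mathbf m(dw)\,\nabla f(y+rw).$$

The entries of $\mathbf m$ are finite even signed measures with finite second absolute moments. Such measures form a commutative ring under convolution. Let $\nu$ be the determinant of $\mathbf m$ over this ring, and let $\mathbf a$ be its adjugate. Then $\mathbf a*\mathbf m=\nu I$. Total mass is a ring homomorphism, so $\nu(\mathbb R^d)=\det I=1$. It follows that

$$\int\mathbf a(dw)\,A_rf(y+rw)=\int\nabla f(y+rw)\,\nu(dw)=\nabla P_rf(y).$$

Write $\mathbf a(dw)=Q(w)\lambda(dw)$, with $\lambda$ a probability measure and $Q$ bounded. Draw $W\sim\lambda$, query $(y+rW,r)$, and return $Q(W)G$. By (11), this satisfies (5) with $\eta=0$. ∎

### 9.2 Proof of Lemma 1(b)

*The kernel.* Let $\nu$ be the law of $W=6\sqrt d\,(\tau_1,\dots,\tau_d)$, where the $\tau_i$ are independent with density proportional to

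$$\operatorname{sinc}^4(t)\,\operatorname{sinc}^{2N}(t/N).$$

The second factor is at most $1$ everywhere, at least $2/3$ for $|t|\le1$, and at most $9^{-N}$ for $|t|\ge3N$. Hence $\mathbb E\|W\|^2\le C$ and $\mathbb P(\|W\|>18dN)\le C9^{-N}$, uniformly in $N$.

The Fourier transform of the displayed function is supported in $[-6,6]$. Therefore $\hat\nu$ is supported in $[-d^{-1/2},d^{-1/2}]^d\subset B$.

*The interpolation formula.* All sums below run over odd $m\ge1$. The Fourier series of the triangle wave is

$$\theta=\frac4\pi\sum_m\frac{(-1)^{(m-1)/2}}{m^2}\sin(m\theta),\qquad|\theta|\le\pi/2.$$

Let $\zeta$ be the average of $N$ independent uniform variables on $[-1/2,1/2]$. For $|\theta|\le1$, apply the series at $\theta+\zeta$, take expectations, and divide by $\theta$. This gives

$$\sum_ma_m\operatorname{sinc}(m\theta)=1,\qquad a_m:=\frac{4(-1)^{(m-1)/2}}{\pi m}\operatorname{sinc}^N\!\Big(\frac m{2N}\Big). \tag{12}$$

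The coefficients satisfy

$$|a_m|\le\frac2m,\qquad\sum_{m>6N}|a_m|\le2\int_{6N}^\infty\frac{(2N)^N}{t^{N+1}}\,dt\le2\cdot3^{-N}. \tag{13}$$

In particular, (12) converges uniformly, so it also holds at $\theta=0$.

*Eliminating the stencil.* Fix $u\in B$. The characteristic function of $W+mTu$ is $\hat\nu(\xi)\operatorname{sinc}(m\langle\xi,u\rangle)$. On the support of $\hat\nu$ we have $|\langle\xi,u\rangle|\le1$. By (12) and uniqueness of Fourier transforms,

$$\sum_ma_m\,\mathrm{Law}(W+mTu)=\nu$$

as finite signed measures. The right side does not depend on $u$.

Integrating the bounded function $w\mapsto\nabla f(y+rw)$ against both sides gives

$$\sum_ma_m\,\mathbb E\,\nabla f(y+rW+mrTu)=\nabla P_rf(y).$$

Now put $u=U$, multiply on the left by $VU^\top$, and average over $(U,V)$. By (2) and $\mathbb E[VU^\top]=I$,

$$\sum_ma_m\,\mathbb E\big[A_{mr}f(y+rW)\big]=\nabla P_rf(y) \tag{14}$$

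for every bounded stencil.

*The routine.* Draw an odd $m\le6N$ with probability $\pi_m\propto m^{-1-q/2}$. Draw $W\sim\nu$, query $(y+rW,\,mr)$, and return $H=a_mG/\pi_m$.

By (13) and (14), the bias is at most $2M3^{-N}$. By (11) and (13),

$$\mathbb E\|H\|^2\le(M^2+C_2)\sum_{m\le6N}\frac{a_m^2(mr)^{-q}}{\pi_m}\le4(M^2+C_2)\Big(\sum_mm^{-1-q/2}\Big)^2r^{-q}.$$

The last series converges because $q>0$. ∎

### 9.3 Proof of Proposition 2

For the first three stencils, the conditions of Definition 1 follow by direct calculation.

For the spherical stencil, the divergence theorem shows that the kernel is uniform on $B$. Its characteristic function is a constant multiple of $\|\xi\|^{-d/2}J_{d/2}(\|\xi\|)$. The Bessel bound $|J_{d/2}(t)|\le Ct^{-1/2}$ gives the stated decay.

In the last two cases, $U$ has an even density $\phi$ and $V=-\nabla\log\phi(U)$. Both $\|\nabla\phi\|$ and $\|\nabla\phi\|^2/\phi$ are at most $C\prod_i(1+|u_i|)^{-6}$. Hence $M$ and $\mathbb E[\|V\|^2(1+\|U\|^2)]$ are finite. Integration by parts gives $\mathbb E[VU^\top]=I$ and shows that the kernel is $\phi$. The Fourier transform of $\operatorname{sinc}^6$ vanishes outside $(-6,6)$, which gives the claim about $\chi$ in the band-limited case.

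Finally, in all four cases the estimator (1) has mean $A_\delta f(x)$ and satisfies

$$\mathbb E\|G\|^2\le2\,\mathbb E[\|V\|^2\|U\|^2]+C\delta^{-2}\,\mathbb E\|V\|^2\le C\delta^{-2}.\qquad∎$$

## 10 Conclusions

The means of a standard gradient estimator at different tolerances are related by dilation. This relation alone lowers the minimax optimization error from $n^{-1/4}$ or $n^{-1/3}$ to $n^{-1/2}\log n$. For known stencils, the number of distinct tolerances determines the intermediate rates.

Our results concern fixed dimension. The optimizer of Lemma 3 is not a descent method, and its constant is more than exponential in $d$. We leave open whether a simple descent method can attain these rates, and what the optimal rate is with $k$ tolerances and an unknown stencil.

## Appendix A: Proof of Lemma 3

Let $f^*=\min_{\mathcal K}f$ and $\mathcal S(t)=\{x\in\mathcal K:f(x)\le f^*+t\}$. Contracting towards a minimizer shows that

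$$\operatorname{vol}\mathcal S(\alpha t)\le\alpha^d\operatorname{vol}\mathcal S(t)\qquad(\alpha\ge1). \tag{15}$$

*Nets.* Every convex body $K$ contains a set of at most $\kappa_d$ points that meets every closed convex subset of $K$ with volume at least $216^{-d}\operatorname{vol}K$. We call such a set a net.

To see this, use John's theorem to assume $B\subset K\subset dB$ after an affine map. By the same theorem, each such subset contains an ellipsoid of volume at least $(216d)^{-d}\operatorname{vol}B$. Its semi-axes are at most $d$, so each is at least $t=(216d^2)^{-d}$. A maximal $t$-separated subset of $K$ is therefore a net, and its size is bounded in terms of $d$.

*The algorithm.* Put $\epsilon_j=2^{1-j}$, and let $J$ be the first index with $\epsilon_J\le\epsilon$. Start with $K_0=\mathcal K$. In phase $j=1,\dots,J$, make

$$m_j=\big\lfloor n\,2^{-(J-j)/2}/(4\kappa_d)\big\rfloor$$

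draws at each point $y$ of a net of $K_{j-1}$, and let $\hat f_j(y)$ be their average. The total number of draws is at most $n$. Since $2^J\le4\sqrt n$, all $m_j$ are positive once $n$ exceeds a constant depending on $d$. For smaller $n$ the lemma is trivial.

Let $y_j$ minimize $\hat f_j$ over the net. Let $\mathcal P_j$ be the convex hull of the net points $y$ with $\hat f_j(y)\le\hat f_j(y_j)+2\epsilon_j$. Set

$$K_j=\mathcal K\cap\big(y_j+3(\mathcal P_j-\mathcal P_j)\big),$$

or $K_j=\mathcal K$ if this set has empty interior. At the end, return the point of the sampled pair $(j,y)$ that minimizes $\hat f_j(y)+\epsilon_j$.

*Accurate phases.* Let $e_{j,y}=\hat f_j(y)-f(y)+a$. Call phase $j$ accurate if $|e_{j,y}|\le\epsilon_j/3$ at every point of its net. We claim that if phases $1,\dots,j$ are accurate, then

$$y_j\in\mathcal S(\epsilon_j),\qquad\mathcal S(\epsilon_j)\subset K_j,\qquad\operatorname{vol}K_j\le36^d\operatorname{vol}\mathcal S(\epsilon_j). \tag{16}$$

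The last two statements hold for $j=0$, since $\mathcal S(2)=\mathcal K$. Assume them for $j-1$, and write $\mathcal S=\mathcal S(\epsilon_j)$. By (15), $\operatorname{vol}K_{j-1}\le72^d\operatorname{vol}\mathcal S$. The net therefore meets every closed convex subset of $\mathcal S$ with volume at least $3^{-d}\operatorname{vol}\mathcal S$.

One such subset is $\mathcal S(\epsilon_j/3)$. Together with accuracy, this gives

$$f^*-\epsilon_j/3\le\hat f_j(y_j)+a\le f^*+2\epsilon_j/3.$$

It follows that $y_j\in\mathcal S$, that every net point in $\mathcal S$ belongs to $\mathcal P_j$, and that $\mathcal P_j\subset\mathcal S(3\epsilon_j)$.

The sets $(2x+\mathcal S)/3$ with $x\in\mathcal S$ are also such subsets. Each of them meets $\mathcal P_j$, so $\mathcal S\subset\frac32\mathcal P_j-\frac12\mathcal S$. Hence

$$\mathcal S-\mathcal S\subset\tfrac32(\mathcal P_j-\mathcal P_j)+\tfrac12(\mathcal S-\mathcal S).$$

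Comparing support functions gives $\mathcal S-\mathcal S\subset3(\mathcal P_j-\mathcal P_j)$, and so $\mathcal S\subset K_j$.

The inequality of Rogers and Shephard (1957) states that $\operatorname{vol}(\mathcal P-\mathcal P)\le\binom{2d}{d}\operatorname{vol}\mathcal P$ for every convex body $\mathcal P$. With (15), it gives $\operatorname{vol}K_j\le3^d4^d3^d\operatorname{vol}\mathcal S$. This proves (16).

*The error.* Each $e_{j,y}$ is the sum of a term bounded by $b$ and an average of martingale differences. Conditionally on the earlier phases,

$$\mathbb E e_{j,y}^2\le2b^2+2s^2/m_j\le C_dL^2\epsilon^2\,2^{(J-j)/2}.$$

By Markov's inequality, phase $j$ is inaccurate with probability at most $C_dL^22^{-3(J-j)/2}$. Let $j^*\in\{0,\dots,J\}$ be the largest index such that phases $1,\dots,j^*$ are all accurate. Then

$$\mathbb E\,\epsilon_{j^*}\le\epsilon_J+C_dL^2\sum_{j=1}^J\epsilon_{j-1}2^{-3(J-j)/2}\le C_dL^2\epsilon.$$

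Let $\Xi=\sum_{j,y}(|e_{j,y}|-\epsilon_j)_+$. Since $(|e|-\epsilon_j)_+\le e^2/\epsilon_j$,

$$\mathbb E\,\Xi\le C_dL^2\epsilon\sum_j2^{-(J-j)/2}\le C_dL^2\epsilon.$$

The final selection rule gives $f(\hat X)\le f(y)+2\epsilon_j+2\Xi$ for every sampled pair $(j,y)$. Applying this to $(j^*,y_{j^*})$ and using (16),

$$f(\hat X)-f^*\le3\epsilon_{j^*}+2\Xi.$$

This also holds when $j^*=0$, because $\epsilon_0=2$. Taking expectations proves the lemma. ∎
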